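\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mypro}{Proposition}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{remark}{Remark}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\R{\mathtt{R}}
\def\C{\mathtt{C}}
\def\fr{\mathsf{fr}}
\def\Prob{\mathsf{Pr}}
\def\dist{\mathrm{dist}}

\title{Maximizing the Accepting Frequency of $\epsilon$-Optimally Efficient Policies for Markov Decision Processes with Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite Markov decision processes (MDPs) in which a linear temporal logic (LTL) task must hold with probability one and the \emph{efficiency}, the long-run ratio of reward to positive cost, must be within $\epsilon$ of its supremum. Chen, Yin, Li and Yin synthesize a stationary policy with these two properties and leave open how to maximize its frequency of accepting visits. We solve this problem up to a relative tolerance $\eta$. The benchmark is the class of all history-dependent policies with the two properties, and running times refer to the product of the MDP with a Rabin automaton, with rational data. First, we compute a stationary policy with both properties whose almost-sure accepting frequency is at least $1-\eta$ times the best possible, in time polynomial in the size of the product, $\log(1/\epsilon)$ and $\log(1/\eta)$. Second, for the expected frequency, or an expected nonnegative monotone utility of it, one initial coin toss between two stationary policies suffices, and the time is polynomial in $1/\eta$. Third, the exact optimal expected frequency is NP-hard to compute. Among piecewise rational utilities, such mixtures can be synthesized in time polynomial in $\log(1/\eta)$ only for step functions, unless $\mathrm{P}=\mathrm{NP}$.
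\end{abstract}

\section{Introduction}
An autonomous system that operates indefinitely under uncertainty is commonly modeled as a Markov decision process (MDP), and its controller has to meet two kinds of requirements. The quantitative one is often the long-run average reward \cite{puterman}. When actions consume a resource at different rates, a better measure is the \emph{efficiency}, that is, the reward earned per unit of cost \cite{vonessen}. The qualitative one is often a linear temporal logic (LTL) task \cite{baier}, which an automaton turns into the requirement that accepting states recur. LTL and parity tasks have been combined with per-cycle costs in \cite{ding} and with average rewards in \cite{chjs}.

Chen, Yin, Li and Yin \cite{chen} combined LTL tasks with efficiency. Their main result \cite[Thm.~2 and Rem.~6]{chen} computes, in time polynomial in the product MDP, a stationary policy that satisfies the task with probability one (w.p.1) and is $\epsilon$-optimal among all policies that do so. The policy is a slight perturbation of an efficiency-optimal one. The perturbation makes accepting states recur, but it does not control how often they do. The authors point this out and pose the trade-off between efficiency and accepting frequency as an open problem \cite[Rem.~4, Secs.~VI-A and VII]{chen}. The loss can be exponential: we give MDPs with $n+1$ states on which their rule yields frequency at most $n\epsilon^n$, whichever perturbing policy is used, although $\epsilon/n$ is achievable.

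Frequency requirements are well understood for average rewards. Ross and Varadarajan \cite{ross} obtain $\epsilon$-optimal stationary policies under a sample path constraint by decomposing the state space, and \cite{baykal} treats semi-Markov processes in a similar way. Several mean payoffs can be traded off by linear programming \cite{brazdil,ckk}, also in the presence of LTL and steady-state constraints \cite{kretinsky,multigain}. Visit proportions under LTL tasks were recently studied for deterministic systems in \cite{huang}. The linear programs of \cite{brazdil,ckk,kretinsky,multigain} rely on all objectives being averages per step. Here the efficiency is normalized by cost and the frequency by time, and we show that this changes the complexity. To our knowledge, the problem posed in \cite{chen} has not been solved.

In this work, we keep the hypotheses and both guarantees of \cite[Thm.~2]{chen}, and add near-optimality of the accepting frequency against all history-dependent policies that have those guarantees.
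\begin{itemize}
\item For the frequency guaranteed w.p.1, we compute in polynomial time a stationary policy within a factor $1-\eta$ of the optimum (Theorem~\ref{thm:as}). This strengthens \cite[Thm.~2]{chen} with the same policy class, and the time is polynomial in $\log(1/\eta)$.
\item For the expectation of a nonnegative nondecreasing utility of the frequency, we compute an $\eta$-optimal mixture of two stationary policies in time polynomial in $1/\eta$, and in $\log(1/\eta)$ for step utilities (Theorem~\ref{thm:exp}).
\item The exact optimal expected frequency is NP-hard to compute. For any utility that is smooth with positive slope near some point of $(0,1)$, $\eta$-optimal mixtures cannot be found in time polynomial in $\log(1/\eta)$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This gives a dichotomy for piecewise rational utilities (Corollary~\ref{cor:dich}).
\end{itemize}

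Our approach perturbs state-action frequencies instead of action probabilities, and is arranged so that the perturbation costs no efficiency. This is why the $\epsilon$-optimality constraint is met exactly. Several ingredients are known. The decomposition follows \cite{ross,chen}, the flow program follows \cite{dealfaro,etessami}, and geometric grids are standard in multi-objective approximation \cite{py}. Related fractional programs over general polytopes are NP-hard \cite{matsui}. Our reduction has to work inside an MDP. It combines a Chinese remainder encoding in the style of \cite{stockmeyer} with a dyadic recursion for the square, akin to that of \cite{yarotsky}.

Section~II fixes notation and Section~III states the problems. Section~IV treats a single end component and Section~V the general case. Section~VI proves the lower bound. Section~VII works out three examples, and Section~VIII concludes.

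\section{Preliminary}
\subsection{Markov Decision Processes}
An MDP has a finite state set $S$, an initial state $s_0$, nonempty finite action sets $A(s)$, and transition probabilities $P(s'\mid s,a)$. Let $Z=\{(s,a):a\in A(s)\}$. A \emph{policy} $\mu$ maps each history to a distribution over the available actions. It induces a probability $\Prob^\mu$ and an expectation $E^\mu$ on paths $\omega=s_0a_0s_1a_1\cdots$. It is \emph{stationary} if it depends only on the current state. A \emph{mixture} draws one of finitely many stationary policies at time zero and follows it forever. Every mixture induces the same path distribution as some history-dependent policy.

An \emph{end component} (EC) consists of a nonempty set of states, each with a nonempty set of actions, that is closed under these actions and strongly connected. A maximal one is an MEC.

For $x\in\mathbb R^Z$, write $x(s)=\sum_a x(s,a)$. A distribution $x$ on $Z$ is \emph{invariant} if
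\[
x(s')=\sum_{(s,a)\in Z}x(s,a)P(s'\mid s,a)\quad\text{for all }s'\in S.
\]
Let $x_N$ be the empirical distribution of the first $N$ pairs of a path. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Under any policy, the pairs occurring infinitely often form an EC, denoted $\mathtt{limit}(\omega)$, w.p.1 \cite{dealfaro,baier}.
\item[(F2)] Under any policy, all limit points of $(x_N)$ are invariant w.p.1. Indeed, $\sum_{t<N}(\mathbf 1[s_{t+1}=s']-P(s'\mid s_t,a_t))$ is a martingale with bounded increments, so it is $o(N)$ w.p.1.
\item[(F3)] The MECs have disjoint state sets, every EC lies in one, and they are computable in polynomial time. So is, for any nonempty set of states of an EC, an \emph{attractor}: a stationary policy that uses only actions of the EC and reaches that set w.p.1 from each of its states \cite{baier}.
\item[(F4)] For a rational linear program over a polytope, infeasibility or an optimal vertex can be found in polynomial time \cite{schrijver}.
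\end{enumerate}
We denote by $m(\omega)$ the MEC that contains $\mathtt{limit}(\omega)$.

\subsection{Ratio Objectives for Efficiency}
Let $\R:Z\to\mathbb Q$ be a reward of arbitrary sign, and let $\C:Z\to\mathbb Q_{>0}$ be a cost with minimum $c_{\min}$. Put $\rho(x)=(\R\cdot x)/(\C\cdot x)$. As in \cite{chen}, the \emph{efficiency} of $\mu$ is
\[
J^\mu=\liminf_{N\to\infty}E^\mu[\rho(x_N)].
\]
Note that $|\rho|\le\max|\R|/c_{\min}$ on distributions.

\subsection{LTL Tasks and Product MDPs}
An LTL task $\varphi$ can be translated into a deterministic Rabin automaton, and policies of the original MDP correspond to policies of its product with this automaton \cite{baier}. Following \cite{chen}, we work directly on the product $\M$, which carries pairs $(B_k,G_k)$ of state sets. A path satisfies $\varphi$ if, for some $k$, it visits $B_k$ finitely often and $G_k$ infinitely often. Let $\Pi^\varphi$ be the set of policies that satisfy $\varphi$ w.p.1. We assume $\Pi^\varphi\ne\emptyset$.

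All numbers are rational and written in binary. The \emph{input size} is the encoding length of $\M,\R,\C$ and the tolerances $\epsilon,\eta$. Thus ``polynomial time'' allows only polylogarithmic dependence on $1/\epsilon$ and $1/\eta$.

\section{Problem Formulation}
For $\epsilon>0$, let
\[
J^\star=\sup_{\mu\in\Pi^\varphi}J^\mu,\qquad
\Pi^\epsilon=\{\mu\in\Pi^\varphi:J^\mu\ge J^\star-\epsilon\}.
\]
The algorithm of \cite{chen} returns some stationary member of $\Pi^\epsilon$. We look for one that visits accepting states as often as possible.

\begin{mydef}[\bf Accepting Frequency]\upshape
The \emph{accepting frequency} of a path is
\[
\fr(\omega)=\max_k\ \liminf_{N\to\infty}\sum_{s\in G_k}x_N(s),
\]
where $k$ ranges over the pairs for which $B_k$ is visited finitely often, and $\max\emptyset=0$.
\end{mydef}

A path with $\fr>0$ satisfies $\varphi$. For a surveillance task, $\fr$ is the fraction of time spent in the target set. Since $\fr$ is random, one can optimize either its guaranteed value or an expectation.

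\begin{myprob}[\bf Guaranteed Frequency]\label{prob:as}
Let $F^\star(\epsilon)$ be the supremum of all $f$ such that $\Prob^\mu(\fr\ge f)=1$ for some $\mu\in\Pi^\epsilon$. Given $\epsilon>0$ and $\eta\in(0,1)$, find a stationary $\mu\in\Pi^\epsilon$ under which $\fr\ge(1-\eta)F^\star(\epsilon)$ w.p.1.
\end{myprob}

A \emph{utility} is a fixed nondecreasing function $u:[0,\infty)\to[0,\infty)$ that maps rationals to rationals in polynomial time. It is a \emph{step function} if finitely many rational breakpoints divide $[0,1]$ into open intervals on which $u$ is constant.

\begin{myprob}[\bf Expected Utility of Frequency]\label{prob:exp}
Let $U^\star(\epsilon)=\sup_{\mu\in\Pi^\epsilon}E^\mu[u(\fr)]$. Given $\epsilon>0$ and $\eta\in(0,1)$, find a mixture $\mu\in\Pi^\epsilon$ that is \emph{$\eta$-optimal}, meaning that
\begin{equation}\label{eq:etaopt}
E^\mu\big[u\big(\fr/(1-\eta)\big)\big]\ge(1-\eta)U^\star(\epsilon).
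\end{equation}
\end{myprob}

\begin{remark}\upshape
Both suprema range over history-dependent policies, and the tolerance $\eta$ never relaxes the requirement $\mu\in\Pi^\epsilon$. For $u(f)=f$, condition \eqref{eq:etaopt} says that the expected frequency is at least $(1-\eta)^2U^\star(\epsilon)$. The slack inside $u$ accommodates discontinuous utilities such as $u(f)=\mathbf 1[f\ge\hat f]$, which measures the probability of meeting a target $\hat f$. Section~\ref{sec:cases} shows that $\eta=0$ is impossible in Problem~\ref{prob:as}, and that stationary policies do not suffice in Problem~\ref{prob:exp}.
\end{remark}

\section{Case of a Single End Component}
\textbf{General Idea:} For each MEC we compute the best efficiency compatible with a given frequency. We show that this curve bounds almost every path of every policy in $\Pi^\varphi$. We then reach any of its points by a stationary policy, giving up a little frequency and no efficiency.

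\subsection{Efficiency at a Prescribed Frequency}
For each $k$, consider the ECs that are maximal among those avoiding $B_k$. Each one that meets $G_k$, tagged with $k$, is called a \emph{component}. By (F3), applied after deleting $B_k$, there are polynomially many components and they are computable in polynomial time.

For a component $e$ with tag $k$, let $\X_e$ be the polytope of invariant distributions supported on $e$, and let $F_e(x)=\sum_{s\in G_k}x(s)$. For $f\ge0$ and an MEC $m$, define
\begin{align}
v_e(f)&=\max\{\rho(x):x\in\X_e,\ F_e(x)\ge f\},\label{eq:ve}\\
v_m(f)&=\max\{v_e(f):e\text{ is a component in }m\},\nonumber
\end{align}
with $\max\emptyset=-\infty$. Both functions are nonincreasing. The substitution $x\mapsto x/(\C\cdot x)$ of \cite{charnes} turns \eqref{eq:ve} into a linear program. Hence the value and an optimizer are computable in polynomial time.

An $x\in\X_e$ induces the policy $x(s,a)/x(s)$ on the states with $x(s)>0$, and $x$ is a stationary distribution of the resulting chain. So these states split into recurrent classes, and $x$ is a convex combination of its normalized restrictions to the classes, each of which lies in $\X_e$. We call $x$ \emph{connected} if there is only one class. Every $x$ with full support on $e$ is connected. An example is the invariant distribution $\bar x_e$ of the uniform policy on $e$, and $F_e(\bar x_e)>0$.

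\subsection{An Upper Bound for All Policies}
\begin{mypro}\label{pro:upper}
Let $\mu\in\Pi^\varphi$. Then $v_{m(\omega)}(\fr(\omega))>-\infty$ w.p.1, and
\[
J^\mu\le E^\mu\big[v_{m(\omega)}(\fr(\omega))\big].
\]
\end{mypro}
\begin{proof}
Fix a path that satisfies $\varphi$ and the conclusions of (F1) and (F2). Choose a pair $k$ that accepts the path and attains the maximum in $\fr(\omega)$. If $\fr(\omega)>0$, any maximizing pair will do, and otherwise any accepting pair will do. The EC $\mathtt{limit}(\omega)$ avoids $B_k$ and meets $G_k$. Hence it lies in a component $e$ with tag $k$, and $e$ lies in $m(\omega)$.

Take a subsequence along which $\rho(x_N)$ tends to its upper limit and $x_N$ converges to some $x$. Then $x\in\X_e$ and $F_e(x)\ge\fr(\omega)$. Therefore
\[
\limsup_N\rho(x_N)=\rho(x)\le v_{m(\omega)}(\fr(\omega)).
\]
Since $\rho$ is bounded, the reverse Fatou lemma gives the bound on $J^\mu$.
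\end{proof}

\subsection{Perturbation without Loss of Efficiency}
\begin{mypro}\label{pro:local}
Let $m$ be an MEC, let $f>0$ satisfy $v_m(f)>-\infty$, and let $\beta\in(0,1)$. One can compute in polynomial time a stationary policy on $m$, using only actions of $m$, such that from every state of $m$, w.p.1, $\lim_N\rho(x_N)$ exists and
\[
\lim_N\rho(x_N)\ge v_m(f),\qquad \fr\ge(1-\beta)f.
\]
\end{mypro}
\begin{proof}
Choose $e$ in $m$ with $v_e(f)=v_m(f)$. Let $x$ and $x^\circ$ be optimizers of \eqref{eq:ve} at $f$ and at $0$, respectively. Define the linear function
\[
g(x')=\R\cdot x'-v_e(f)\,\C\cdot x',
\]
so that $g(x)=0$. We construct a connected $\hat x\in\X_e$ with $g(\hat x)\ge0$ and $F_e(\hat x)\ge(1-\beta)f$.

Suppose first that $v_e(f)=v_e(0)$. Then $g\le0$ on $\X_e$, so $g$ vanishes on the normalized restriction of $x$ to each recurrent class. One of these restrictions has $F_e\ge f$, and we take it as $\hat x$.

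Otherwise $g(x^\circ)>0$. Put $\theta=g(x^\circ)/(g(x^\circ)+|g(\bar x_e)|)\in(0,1]$ and
\[
\hat x=(1-\beta)x+\beta\big((1-\theta)x^\circ+\theta\bar x_e\big).
\]
This distribution has full support on $e$, and $F_e(\hat x)\ge(1-\beta)f$. Moreover,
\[
g(\hat x)\ge\beta\big((1-\theta)g(x^\circ)-\theta|g(\bar x_e)|\big)=0.
\]

Use the policy induced by $\hat x$ on the states with $\hat x(s)>0$, and an attractor to these states in the rest of $m$. By the ergodic theorem, $x_N\to\hat x$ w.p.1. The path eventually stays in $e$, so it visits the set $B_k$ of $e$ finitely often. Both claims follow.
\end{proof}

The next result shows that a frequency of polynomial bit length is always affordable. For $\alpha>0$, put
\begin{align*}
\Delta_e&=\big(v_e(0)\,\C\cdot\bar x_e-\R\cdot\bar x_e\big)/c_{\min}\ \ge0,\\
f_{\min}(\alpha)&=\min_e\frac{\alpha}{\alpha+\Delta_e}F_e(\bar x_e)\ \in(0,1].
\end{align*}
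This number is computable in polynomial time.

\begin{mypro}\label{pro:small}
For every MEC $m$, $v_m(f_{\min}(\alpha))\ge v_m(0)-\alpha$.
\end{mypro}
\begin{proof}
Fix a component $e$ and an optimizer $x^\circ$ for $v_e(0)$. Let $\theta=\alpha/(\alpha+\Delta_e)$ and $x=(1-\theta)x^\circ+\theta\bar x_e$. Then $F_e(x)\ge f_{\min}(\alpha)$, and
\[
v_e(0)-\rho(x)=\frac{\theta\Delta_ec_{\min}}{\C\cdot x}\le\theta\Delta_e\le\alpha.
\]
Maximizing over the components in $m$ proves the claim.
\end{proof}

\section{Solution to the General Case}
\subsection{Overview of Our Approach}
A policy must decide in which MEC to stay and which frequency to aim for there. We describe both decisions by one flow.

Partition $S$ into \emph{nodes}: the state sets of the MECs, and a singleton for each remaining state. Let $Z'$ be the set of pairs that belong to no MEC. An \emph{option} is a pair $o=(m_o,f_o)$ with $v_o:=v_{m_o}(f_o)>-\infty$. For a finite set $O$ of options, let $\Y(O)$ be the set of nonnegative vectors $(y,p)\in\mathbb R^{Z'}\times\mathbb R^O$ such that, for every node $q$,
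\begin{multline}\label{eq:flow}
\sum_{(s,a)\in Z',\,s\in q}y(s,a)+\sum_{o:\,m_o=q}p_o\\
=\mathbf 1[s_0\in q]+\sum_{(s,a)\in Z'}y(s,a)P(q\mid s,a).
\end{multline}
Summing over $q$ gives $\sum_op_o=1$. The following lemma is a version of a standard argument and is proved in the Appendix.

\begin{mylem}\label{lem:flow}
\begin{enumerate}
\item $\Y(O)$ is bounded.
\item Let $\mu$ be any policy, and let $o(\omega)\in O$ be a random option with $m_{o(\omega)}=m(\omega)$ w.p.1. Then $\Y(O)$ contains a point with $p_o=\Prob^\mu(o(\omega)=o)$ for all $o$.
\item Let $(y,p)$ be a vertex of $\Y(O)$. Then each MEC has at most one option with $p_o>0$. Suppose that for each such option we are given a stationary policy $\mu_o$ on $m_o$ that uses only actions of $m_o$. Then one can compute in polynomial time a stationary policy that, for each such $o$, enters $m_o$ with probability $p_o$ and follows $\mu_o$ from then on.
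\end{enumerate}
\end{mylem}

\begin{mypro}\label{pro:vertex}
Suppose that $f_o>0$ for all $o\in O$. Given a vertex $(y,p)$ of $\Y(O)$ and $\beta\in(0,1)$, one can compute in polynomial time a stationary $\mu\in\Pi^\varphi$ such that $\lim_NE^\mu[\rho(x_N)]$ exists and is at least $\sum_op_ov_o$. For each $o$ with $p_o>0$, the path ends in $m_o$ with probability $p_o$, and in that event $\fr\ge(1-\beta)f_o$ w.p.1.
\end{mypro}
\begin{proof}
Apply Lemma~\ref{lem:flow}(3) to the policies of Proposition~\ref{pro:local}. A finite prefix changes neither $\fr$ nor $\lim\rho(x_N)$, so the claim on efficiency follows by bounded convergence. Since $\fr>0$ w.p.1, we have $\mu\in\Pi^\varphi$.
\end{proof}

\subsection{Main Synthesis Algorithms}
For $f\ge0$, let $O_f$ be the set of all options of the form $(m,f)$, and define
\begin{equation}\label{eq:V}
V(f)=\max\Big\{\sum_op_ov_o:(y,p)\in\Y(O_f)\Big\},
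\end{equation}
with $V(f)=-\infty$ if the program is infeasible. We show below that $V(0)=J^\star$. Algorithm~\ref{alg:as} bisects on $f$.

\begin{algorithm}[t]
\caption{Guaranteed Frequency}\label{alg:as}
\KwIn{$\M,\R,\C$, $\epsilon>0$ and $\eta\in(0,1)$}
$\beta\gets\eta/2$, $f_{\rm lo}\gets f_{\min}(\epsilon)$, $f_{\rm hi}\gets2$\;
\While{$f_{\rm hi}-f_{\rm lo}>\beta f_{\min}(\epsilon)$}{
$f\gets(f_{\rm lo}+f_{\rm hi})/2$\;
\leIf{$V(f)\ge V(0)-\epsilon$}{$f_{\rm lo}\gets f$}{$f_{\rm hi}\gets f$}
}
Return the policy of Proposition~\ref{pro:vertex} for an optimal vertex of \eqref{eq:V} at $f_{\rm lo}$\;
\end{algorithm}

For Problem~\ref{prob:exp}, we offer several frequencies in each MEC. Let $\beta=\eta/2$ and $f_0=f_{\min}(\beta\epsilon)$, and choose \emph{levels} $f_0<f_1<\dots<f_K\le1$ as follows.
\begin{itemize}
\item If $u$ is a step function, the levels are $f_0$ and the breakpoints in $(f_0,1]$.
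\item Otherwise, they are all the numbers $f_0/(1-\beta)^j\le1$ with $j=0,1,\dots$. In this case $K\le\ln(1/f_0)/\beta$.
\end{itemize}
Let $O$ be the set of all options whose frequency is a level. Algorithm~\ref{alg:exp} is based on the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{(y,p)\in\Y(O)}\quad&\sum_op_o\,u\big(f_o/(1-\beta)\big)\\
\text{s.t.}\quad&\sum_op_ov_o\ge V(0)-\epsilon.
\end{aligned}
\end{equation}

\begin{algorithm}[t]
\caption{Expected Utility of Frequency}\label{alg:exp}
\KwIn{$\M,\R,\C$, $\epsilon>0$ and $\eta\in(0,1)$}
Compute the levels, the options and an optimal vertex $w$ of \eqref{eq:LP}\;
Write $w=\lambda w_1+(1-\lambda)w_2$ with $\lambda\in[0,1]$ and vertices $w_1,w_2$ of $\Y(O)$\;
Compute the policies $\mu_1,\mu_2$ of Proposition~\ref{pro:vertex} for $w_1,w_2$, with $\beta=\eta/2$\;
Return the mixture that draws $\mu_1$ with probability $\lambda$ and $\mu_2$ otherwise\;
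\end{algorithm}

\subsection{Properties Analysis and Correctness}
\begin{mypro}\label{pro:V}
\begin{enumerate}
\item If $\mu\in\Pi^\varphi$ and $\fr\ge f$ w.p.1 under $\mu$, then $J^\mu\le V(f)$.
\item If $f>0$, $V(f)>-\infty$ and $\beta\in(0,1)$, then some stationary $\mu\in\Pi^\varphi$ has $J^\mu\ge V(f)$ and $\fr\ge(1-\beta)f$ w.p.1.
\item $V(0)=J^\star$, and $V(f_{\min}(\alpha))\ge J^\star-\alpha$ for all $\alpha>0$.
\end{enumerate}
\end{mypro}
\begin{proof}
For (1), Proposition~\ref{pro:upper} and monotonicity show that $(m(\omega),f)$ is an option w.p.1 and that $J^\mu\le E^\mu[v_{m(\omega)}(f)]$. By Lemma~\ref{lem:flow}(2), this expectation is at most $V(f)$.

Part (2) is Proposition~\ref{pro:vertex} applied to an optimal vertex.

For (3), part (1) gives $J^\star\le V(0)$. By Proposition~\ref{pro:small}, the sets $O_0$ and $O_{f_{\min}(\alpha)}$ involve the same MECs, and $V(f_{\min}(\alpha))\ge V(0)-\alpha$. Part (2) then gives $J^\star\ge V(0)-\alpha$ for every $\alpha>0$.
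\end{proof}

\begin{mythm}\label{thm:as}
Algorithm~\ref{alg:as} solves Problem~\ref{prob:as} in polynomial time. That is, it returns a stationary policy that satisfies $\varphi$ w.p.1, has efficiency at least $J^\star-\epsilon$, and has $\fr\ge(1-\eta)F^\star(\epsilon)$ w.p.1. Moreover, for rational $f>0$,
\begin{equation}\label{eq:threshold}
F^\star(\epsilon)\ge f\iff V(f)\ge J^\star-\epsilon,
\end{equation}
so this condition is decidable exactly in polynomial time.
\end{mythm}
\begin{proof}
The loop maintains $V(f_{\rm lo})\ge J^\star-\epsilon>V(f_{\rm hi})$. This holds initially by Proposition~\ref{pro:V}(3) and because $V(2)=-\infty$. By Proposition~\ref{pro:V}(1), $F^\star(\epsilon)\le f_{\rm hi}$. At termination,
\[
f_{\rm lo}\ge f_{\rm hi}-\beta f_{\min}(\epsilon)\ge(1-\beta)f_{\rm hi}.
\]
By Proposition~\ref{pro:vertex}, the output lies in $\Pi^\epsilon$, and w.p.1
\[
\fr\ge(1-\beta)^2f_{\rm hi}\ge(1-\eta)F^\star(\epsilon).
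\]
There are $O(1+\log(1/(\eta f_{\min}(\epsilon))))$ iterations. Each solves polynomially many linear programs of polynomial size.

The implication from right to left in \eqref{eq:threshold} follows from Proposition~\ref{pro:V}(2) as $\beta\to0$. Conversely, let $F^\star(\epsilon)\ge f$. By Proposition~\ref{pro:V}(1), $V(f')\ge J^\star-\epsilon$ for all $f'\in[0,f)$. Since $\X_e$ is compact, either $v_e(f')=-\infty$ for all $f'\le f$ near $f$, or $v_e(f')$ converges to the finite value $v_e(f)$ as $f'\uparrow f$. Thus the polytope in \eqref{eq:V} is the same for all $f'\le f$ near $f$, and the objective coefficients converge. Hence $V(f)\ge J^\star-\epsilon$.
\end{proof}

\begin{mythm}\label{thm:exp}
For every utility $u$, Algorithm~\ref{alg:exp} solves Problem~\ref{prob:exp} with a mixture of two stationary policies, in time polynomial in the input size and $1/\eta$. If $u$ is a step function, the time is polynomial in the input size alone.
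\end{mythm}
\begin{proof}
For $f\in[0,1]$, let $\ell(f)$ be the largest level not exceeding $f$, and let $\ell(f)=f_0$ if $f<f_0$. We first check that, for every MEC $m$,
\begin{equation}\label{eq:round}
u\Big(\frac{\ell(f)}{1-\beta}\Big)\ge u(f),\qquad v_m(\ell(f))\ge v_m(f)-\beta\epsilon.
\end{equation}
The first inequality follows from monotonicity when $f\le\ell(f)/(1-\beta)$, which always holds for geometric levels. In the remaining case, $u$ is a step function that is constant on $(\ell(f),f]$, and this interval contains $\ell(f)/(1-\beta)$. The second inequality follows from monotonicity if $f\ge f_0$. If $f<f_0$, it follows from Proposition~\ref{pro:small} and $v_m(0)\ge v_m(f)$.

Let $\mu\in\Pi^\epsilon$, and apply Lemma~\ref{lem:flow}(2) to the random option $(m(\omega),\ell(\fr(\omega)))$. By \eqref{eq:round} and Proposition~\ref{pro:upper}, we obtain $w'\in\Y(O)$ with objective at least $E^\mu[u(\fr)]$ and
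\[
\textstyle\sum_op_ov_o\ge J^\star-\epsilon-\beta\epsilon.
\]
By Proposition~\ref{pro:V}(3), there is also $w''\in\Y(O)$, using only the level $f_0$, with $\sum_op_ov_o\ge J^\star-\beta\epsilon$. Its objective is nonnegative. The point $(1-\beta)w'+\beta w''$ is feasible for \eqref{eq:LP}, because it has
\[
\textstyle\sum_op_ov_o\ge J^\star-(1-\beta)\epsilon-\beta\epsilon=J^\star-\epsilon.
\]
So the optimum of \eqref{eq:LP} is at least $(1-\beta)U^\star(\epsilon)$.

Program \eqref{eq:LP} adds a single inequality to $\Y(O)$. Its vertex $w$ therefore lies in a face of $\Y(O)$ of dimension at most one. The smallest such face is obtained by fixing the zero coordinates of $w$, and its endpoints $w_1,w_2$ are found by linear programming.

By Proposition~\ref{pro:vertex} and linearity, the returned mixture lies in $\Pi^\epsilon$. Since $(1-\beta)^2\ge1-\eta$, the bound $\fr\ge(1-\beta)f_o$ implies $\fr/(1-\eta)\ge f_o/(1-\beta)$. Hence the left side of \eqref{eq:etaopt} is at least the optimum of \eqref{eq:LP}, which proves \eqref{eq:etaopt}.

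Finally, $f_0$ has polynomial bit length. So the number of geometric levels and their bit lengths are polynomial in the input size and $1/\eta$. For a step function the number of levels is bounded.
\end{proof}

\section{Hardness of the Expected Frequency}
We now show that the difference in running time between Theorems~\ref{thm:as} and~\ref{thm:exp} is inherent. We use the exponential time hypothesis (ETH) \cite{eth}, under which 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

\begin{mythm}\label{thm:hard}
The following statements hold even for $\epsilon=1/2$, the task $\varphi=\square\lozenge\,goal$, costs in $\{1,2\}$, and communicating MDPs in which every policy satisfies $\varphi$ w.p.1.
\begin{enumerate}
\item For $u(f)=f$, it is NP-hard to decide whether $U^\star(\epsilon)$ is at least a given rational number.
\item Suppose that $u$ is twice continuously differentiable near some $f^\circ\in(0,1)$ and $u'(f^\circ)>0$. Then Problem~\ref{prob:exp} cannot be solved in polynomial time unless $\mathrm P=\mathrm{NP}$. Under ETH, it cannot be solved in time $(1/\eta)^{o(1)}$ times a polynomial in the input size.
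\end{enumerate}
\end{mythm}

\subsection{Encoding a Formula}
Let $\Psi$ be a 3-CNF formula with $n$ variables and $r$ distinct clauses, where $1\le r\le8n^3$ and $n$ is large. Split the variables into $\lceil n/b\rceil$ blocks of size at most $b=\lceil\log_2n\rceil$. Give the blocks the smallest distinct primes $d_i\ge2^b$. These are among the first $3n$ primes, so $d_{\max}=n^{O(1)}$ and $\prod_id_i=2^{O(n)}$. Let $L=O(n)$ be least with $2^L\ge\prod_id_i$, and put
\[
\sigma=\frac1{2d_{\max}(2^L+1)},\qquad z(j)=\frac12+\sigma j\quad(j\in\mathbb Z).
\]
Read an assignment to block $i$ as a binary integer $c\in[0,d_i)$, and associate with it the arithmetic progression
\[
\Lambda_{i,c}=\{z(c+d_ij):j=0,\dots,2^L\}\subset[1/2,1).
\]
We say that $(i,c)$ \emph{satisfies} a clause if it makes one of the literals of the clause true. For $\tau\in\mathbb R$, define
\[
\Phi(\tau)=\frac1r\sum_{\text{clauses }\psi}\ \min_{(i,c)\text{ satisfies }\psi}\dist(\tau,\Lambda_{i,c})^2\ \ge0.
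\]

\begin{mylem}\label{lem:crt}
If $\Psi$ is satisfiable, then $\Phi(\tau^\star)=0$ for some $\tau^\star\in[1/2,1)$. Otherwise, $\Phi\ge\sigma^2/(4r)$ everywhere.
\end{mylem}
\begin{proof}
Given a satisfying assignment $(c_i)$, the Chinese remainder theorem provides $j\in[0,2^L)$ with $j\equiv c_i\pmod{d_i}$ for all $i$. Take $\tau^\star=z(j)$.

Now let $\Psi$ be unsatisfiable, and let $z(j)$ be a point of $z(\mathbb Z)$ nearest to $\tau$. Give block $i$ the assignment $j\bmod d_i$ if this integer encodes one, and any assignment otherwise. Some clause $\psi$ is false, so $z(j)\notin\Lambda_{i,c}$ whenever $(i,c)$ satisfies $\psi$. All other points of $z(\mathbb Z)$ are at distance at least $\sigma/2$ from $\tau$.
\end{proof}

\subsection{A Gadget for Squared Distances}
Fix a progression $\Lambda=\{z_0+jh:j=0,\dots,2^L\}$. For $0\le l\le L$, put $h_l=2^{L-l}h$. Let $\Lambda_l^0$ and $\Lambda_l^1$ consist of the points $z_0+jh_l$, $0\le j\le2^l$, with even and odd $j$, respectively. Put $\Lambda_{L+1}^0=\Lambda$. Then $\Lambda_{l+1}^0=\Lambda_l^0\cup\Lambda_l^1$. For $l<L$, the set $\Lambda_{l+1}^1$ consists of the midpoints of consecutive points of this union.

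The gadget has one state $g_l^\iota$ for each set $\Lambda_l^\iota$, and each state has a \emph{weight} $W$.
\begin{itemize}
\item The states $g_0^0$ and $g_0^1$ are \emph{leaves}, with labels $z_0$ and $z_0+h_0$. A leaf with label $z$ has weight $z^2$.
\item The state $g_{l+1}^0$ has weight $0$ and two actions, which lead to $g_l^0$ and to $g_l^1$.
\item The state $g_{l+1}^1$ has weight $-h_l^2/4$ and one action, which leads to $g_l^0$ or $g_l^1$ with probability $1/2$ each.
\end{itemize}

\begin{mylem}\label{lem:gadget}
Start at $g_l^\iota$. Let $z$ be the label of the leaf reached, and let $W_{\rm tot}$ be the total weight collected, including that of the leaf. For each $\tau\in\mathbb R$,
\[
\min_\mu E^\mu[W_{\rm tot}-2\tau z+\tau^2]=\dist(\tau,\Lambda_l^\iota)^2.
\]
One deterministic stationary policy attains the minimum from all states.
\end{mylem}
\begin{proof}
We use induction on $l$. At a leaf the expression equals $(z-\tau)^2$. At $g_{l+1}^0$, the better action gives the squared distance to the union.

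For $g_{l+1}^1$, choose consecutive points $\zeta$ and $\zeta+h_l$ of $\Lambda_l^0\cup\Lambda_l^1$ that enclose $\tau$. If $\tau$ is outside the range of the union, choose the extreme pair on its side. In some order, these are nearest points to $\tau$ in $\Lambda_l^0$ and in $\Lambda_l^1$, and their midpoint is a nearest point in $\Lambda_{l+1}^1$. The claim follows from
\[
\frac{(\tau-\zeta)^2+(\tau-\zeta-h_l)^2}2-\frac{h_l^2}4=\Big(\tau-\zeta-\frac{h_l}2\Big)^2.\qedhere
\]
\end{proof}

\subsection{The Reduction}
We first build an MDP $\mathcal N$ that runs in rounds of $T=L+5$ steps. Each round starts at the root, which has two actions.
\begin{itemize}
\item Action \emph{work} leads to a uniformly random clause state. That state has one action for each $(i,c)$ satisfying the clause, leading to the state $g_{L+1}^0$ of a gadget for $\Lambda_{i,c}$.
\item Action \emph{idle} leads through a chain of $L+3$ states, the last of which is a leaf with label $0$.
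\end{itemize}
A leaf with label $z$ moves to the state \emph{hit} with probability $z$, and to the state \emph{miss} otherwise. Both of these return to the root. We keep only reachable states, and set $W=0$ outside the gadgets. At \emph{hit}, let $\C=2$ and $\R=-T$. Elsewhere, let $\C=1$ and $\R=-W$. Finally, put
\[
\gamma=\frac{\sigma^2}{4r(T+1)}.
\]

For an invariant distribution $x$ of $\mathcal N$, let $X=T\,x(\emph{hit})$ and $Y=T\,(W\cdot x)$. Each of the $T$ layers has mass $1/T$. Hence $X\in[0,1]$ and $Y$ are the expected leaf label and the expected total weight of one round under the policy induced by $x$. Consequently,
\begin{equation}\label{eq:ratio}
\rho(x)=\frac{-Y-TX}{T+X}=-X-\frac{Y-X^2}{T+X}.
\end{equation}

\begin{mylem}\label{lem:gap}
Every invariant distribution $x$ of $\mathcal N$ has $\rho(x)\le-X$. If $\Psi$ is unsatisfiable, then $\rho(x)\le-(1+\gamma)X$. If $\Psi$ is satisfiable, some stationary policy has a unique invariant distribution, and for it $X=\tau^\star$ and $\rho=-\tau^\star$.
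\end{mylem}
\begin{proof}
Let $\theta$ be the probability of \emph{work} under the policy induced by $x$, so that $X\le\theta\le1$. If $\theta=0$, then $X=Y=0$. Otherwise, conditioning on \emph{work} and applying Lemma~\ref{lem:gadget} gives
\[
Y/\theta-2\tau X/\theta+\tau^2\ge\Phi(\tau)\quad\text{for all }\tau.
\]
At $\tau=X/\theta$, this yields
\begin{equation}\label{eq:parabola}
Y\ge X^2/\theta+\theta\,\Phi(X/\theta)\ge X^2+X\inf\Phi.
\end{equation}
The two upper bounds now follow from \eqref{eq:ratio} and Lemma~\ref{lem:crt}.

If $\Psi$ is satisfiable, always choose \emph{work}, and use the minimizing actions for $\tau^\star$ at the clause states and in the gadgets. Every round returns to the root, so the invariant distribution is unique. It satisfies
\[
(Y-X^2)+(X-\tau^\star)^2=\Phi(\tau^\star)=0.
\]
By \eqref{eq:parabola}, both terms vanish, and \eqref{eq:ratio} gives $\rho=-\tau^\star$.
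\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By continuity of $u'$, we may take $f^\circ$ rational. For part (1), take $f^\circ=1/2$. Let $\delta=\gamma^2$. Since $T\delta\le\gamma$ and $\gamma\to0$, we have $f^\circ+T\delta<1$ for large $n$.

Obtain $\M$ from $\mathcal N$ by attaching a bit to each state. The bit is redrawn at every step. It equals $1$ with probability $f^\circ+T\delta$ on entering \emph{hit}, and with probability $f^\circ$ on entering any other state. The proposition $goal$ holds when the bit is $1$, so there is one Rabin pair, with $B_1=\emptyset$ and $G_1$ the set of these states. The MDP $\M$ is communicating and forms a single component $e$. Every policy satisfies $\varphi$ w.p.1.

Summing an invariant distribution of $\M$ over the bit gives an invariant distribution of $\mathcal N$ with the same $\rho$, and $F_e=f^\circ+\delta X$. Put
\[
\xi=(\fr-f^\circ)/\delta.
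\]
By (F2), $\xi\in[0,1]$ w.p.1 under every policy. Lemma~\ref{lem:gap} gives $v_e(\fr)\le-\xi$, so $J^\mu\le0$ for all $\mu$ by Proposition~\ref{pro:upper}. Always idling has efficiency $0$. Hence $J^\star=0$.

If $\Psi$ is unsatisfiable, the same argument gives $J^\mu\le-(1+\gamma)E^\mu[\xi]$. Thus every $\mu\in\Pi^{1/2}$ has
\begin{equation}\label{eq:no}
E^\mu[\xi]\le\frac1{2(1+\gamma)}\le\frac12-\frac\gamma4.
\end{equation}
If $\Psi$ is satisfiable, draw the policy of Lemma~\ref{lem:gap} with probability $1/(2\tau^\star)$, and idle forever otherwise. This mixture has efficiency $-1/2$ and $E[\xi]=1/2$.

For $u(f)=f$, it follows that $\Psi$ is satisfiable if and only if $U^\star(1/2)\ge f^\circ+\delta/2$. The construction takes time $n^{O(1)}$, which proves (1).

For (2), run the supposed algorithm with $\eta=\delta^2$, and let $\mu$ be its output. By Taylor's theorem, under every policy both $E[u(\fr)]$ and $E[u(\fr/(1-\eta))]$ are of the form
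\[
u(f^\circ)+u'(f^\circ)\,\delta\,E[\xi]+O(\delta^2),
\]
where the implied constant depends only on $u$ and $f^\circ$. If $\Psi$ is satisfiable, then
\[
(1-\eta)U^\star(1/2)\ge u(f^\circ)+u'(f^\circ)\delta/2-O(\delta^2).
\]
So \eqref{eq:etaopt} forces $E^\mu[\xi]\ge1/2-O(\gamma^2)$, which exceeds $1/2-\gamma/4$ for large $n$. If $\Psi$ is unsatisfiable, then \eqref{eq:no} holds.

Since $\mu$ is a mixture of stationary policies, $E^\mu[\xi]$ can be computed exactly from absorption probabilities and stationary distributions, in time polynomial in the sizes of $\M$ and $\mu$. This decides $\Psi$. The input size is $n^{O(1)}$ and $1/\eta=\gamma^{-4}=2^{O(n)}$, so both claims in (2) follow.
\end{proof}

Call $u$ \emph{piecewise rational} if it has finitely many rational breakpoints and, between them, is a ratio of polynomials with rational coefficients.

\begin{mycor}\label{cor:dich}
Let $u$ be a piecewise rational utility, and assume $\mathrm P\ne\mathrm{NP}$. Then Problem~\ref{prob:exp} is solvable in polynomial time if and only if $u$ is a step function.
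\end{mycor}
\begin{proof}
Step functions are covered by Theorem~\ref{thm:exp}. Any other such $u$ is smooth, nondecreasing and nonconstant on some open subinterval of $(0,1)$. So Theorem~\ref{thm:hard}(2) applies.
\end{proof}

\section{Case Studies}\label{sec:cases}
The three examples below are solved analytically. Each has unit costs, one Rabin pair $(\emptyset,G)$, and $J^\star=0$.

\subsection{Case Study 1: Comparison with Policy Perturbation}
Fix $\epsilon\in(0,1/2)$, and take states $0,\dots,n$ with $G=\{n\}$. Every state has an action \emph{reset} with reward $0$. It leads to state $i\in\{0,\dots,n-1\}$ with probability proportional to $\epsilon^i$. Every state $i<n$ also has an action \emph{next} with reward $-1$, which leads to $i+1$.

The only efficiency-optimal stationary policy always resets. The algorithm of \cite{chen} mixes it with an irreducible policy $\mu_{irr}$, which gets a weight $\delta$. Its rule \cite[Prop.~3]{chen} here reads
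\[
\delta\,\max_i\mu_{irr}(i,\emph{next})\le\epsilon.
\]
So \emph{next} has probability at most $\epsilon$ in every state, whatever $\mu_{irr}$ is. The stationary distribution $\pi$ then satisfies $\pi_0\le1$, $\pi_i\le\epsilon^i+\epsilon\pi_{i-1}$ for $0<i<n$, and $\pi_n\le\epsilon\pi_{n-1}$. Hence the accepting frequency is at most $n\epsilon^n$.

Now consider the invariant distribution of the policy that plays \emph{next} whenever possible. It puts some mass $\kappa\ge1/2$ on \emph{next}, and mass at least $\kappa/n$ on state $n$. Give it weight $\epsilon/\kappa$, and give the remaining weight to the invariant distribution of always resetting. This shows that $V(\epsilon/n)\ge-\epsilon$. By Theorem~\ref{thm:as}, Algorithm~\ref{alg:as} achieves frequency at least $(1-\eta)\epsilon/n$.

\subsection{Case Study 2: The Tolerance Is Needed}
Take two states $s_0$ and $s_1$, with $G=\{s_1\}$ and $\epsilon=1/2$. Their self-loops have rewards $0$ and $-1$, respectively. Each state can also switch to the other, with reward $-2$.

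An invariant distribution with mass $\theta$ on each switch has $\rho=-F_e-3\theta$. Thus $V(f)=-f$ on $[0,1]$, and $F^\star(1/2)=1/2$. A stationary policy that keeps switching has $\theta>0$, so it has $\fr<1/2$ if it is $\epsilon$-optimal. Any other stationary policy has either frequency $0$ or efficiency $-1$. So no stationary policy attains $F^\star(1/2)$.

\subsection{Case Study 3: The Coin Toss Is Needed}
Take states $s_0,s_1,s_2$, with $G=\{s_1,s_2\}$, $\epsilon=1/2$ and $u(f)=f$. At $s_0$, the controller can loop, move to $s_1$, or move to $s_2$. The move to $s_1$ has reward $-\kappa$ for a large $\kappa$, and $s_1$ returns to $s_0$. The state $s_2$ is absorbing, with reward $-1$ per step. All other rewards are $0$.

A stationary policy that may move to $s_2$ does so w.p.1 and has efficiency $-1$. Any other stationary member of $\Pi^{1/2}$ has frequency at most $1/(2\kappa)$. In contrast, move to $s_2$ with probability $1/4$, and otherwise follow a stationary member of $\Pi^{1/4}$. This mixture lies in $\Pi^{1/2}$ and has expected frequency at least $1/4$. So stationary policies lose an unbounded factor in Problem~\ref{prob:exp}.

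\section{Conclusion}
We strengthened the synthesis theorem of \cite{chen} so that the policy also visits accepting states almost as often as any $\epsilon$-optimal policy can. For the frequency guaranteed w.p.1, this needs neither memory nor more than polynomial time. For expected utilities, it needs one coin toss and time polynomial in $1/\eta$. Among piecewise rational utilities, the dependence on $\eta$ can be made polylogarithmic exactly for step functions, unless $\mathrm P=\mathrm{NP}$. Our results concern long-run frequencies in the product MDP. Bounding the individual waiting times between accepting visits is a separate problem that we have not addressed.

\appendix[Proof of Lemma~\ref{lem:flow}]
(1) Consider a nonnegative solution of the homogeneous version of \eqref{eq:flow}. Summing over the nodes gives $p=0$. Suppose that $y\ne0$. Choosing pairs in proportion to $y$ defines a Markov chain on the nodes with positive outflow, and the outflow is a stationary measure of this chain. Take one of its recurrent classes. Consider the states in its nodes, together with the actions of the MECs among those nodes and the pairs with $y>0$ at those nodes. They form an EC of $\M$ that contains a pair of $Z'$, which contradicts (F3). So there is no nonzero homogeneous solution, and $\Y(O)$ is bounded.

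(2) For $(s,a)\in Z'$, let $y_N(s,a)$ be the expected number of uses of $(s,a)$ before time $N$. Pairs outside $Z'$ do not change the node. Hence $y_N$ satisfies \eqref{eq:flow} with $\Prob^\mu(s_N\in q)$ in place of $\sum_{o:m_o=q}p_o$. If $(y_N)$ were unbounded, a limit point of $y_N/\|y_N\|_1$ would be a nonzero homogeneous solution. So $y_N$ increases to a finite vector $y$. By (F1), $\Prob^\mu(s_N\in q)$ tends to $\Prob^\mu(m(\omega)=q)$, which is $0$ if $q$ is not an MEC. Passing to the limit proves the claim.

(3) Let $Q_+$ be the set of nodes at which the two sides of \eqref{eq:flow} are positive. The columns of the positive variables vanish outside the rows in $Q_+$. They are linearly independent, because $(y,p)$ is a vertex. So there are at most $|Q_+|$ positive variables. Each node of $Q_+$ has at least one on the left side of its equation, and therefore exactly one.

Define a stationary policy as follows. If the positive variable of $q$ is $p_o$, use $\mu_o$ on $q$. If it is $y(s,a)$, play $a$ at $s$ and use an attractor to $s$ in the rest of $q$. Outside $Q_+$, play arbitrarily.

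The path starts in $Q_+$ and never leaves it. With probability one it does not end in an MEC of the second kind, since it would then use a pair of $Z'$ infinitely often. So it ends in an MEC that has a unique option with $p_o>0$. Applied to this random option, the construction in (2) gives a point of $\Y(O)$ whose support lies in that of $(y,p)$. By linear independence, this point is $(y,p)$. Hence $m_o$ is entered with probability $p_o$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{baier} C.~Baier and J.-P.~Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{multigain} S.~Bals, A.~Evangelidis, J.~K\v{r}et\'insk\'y, and J.~Waibel, ``MULTIGAIN 2.0: MDP controller synthesis for multiple mean-payoff, LTL and steady-state constraints,'' arXiv:2305.16752.
\bibitem{baykal} M.~Baykal-G\"ursoy and K.~G\"ursoy, ``Semi-Markov decision processes: Nonstandard criteria,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~21, pp.~635--657, 2007.
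\bibitem{brazdil} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era, ``Markov decision processes with multiple long-run average objectives,'' \emph{Log. Methods Comput. Sci.}, vol.~10, 2014.
\bibitem{charnes} A.~Charnes and W.~W.~Cooper, ``Programming with linear fractional functionals,'' \emph{Naval Res. Logist. Quart.}, vol.~9, 1962.
\bibitem{chjs} K.~Chatterjee, T.~A.~Henzinger, B.~Jobstmann, and R.~Singh, ``Measuring and synthesizing systems in probabilistic environments,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{ckk} K.~Chatterjee, Z.~K\v{r}et\'insk\'a, and J.~K\v{r}et\'insk\'y, ``Unifying two views on multiple mean-payoff objectives in Markov decision processes,'' \emph{Log. Methods Comput. Sci.}, vol.~13, 2017.
\bibitem{chen} Y.~Chen, X.~Yin, S.~Li, and X.~Yin, ``Optimal control of Markov decision processes for efficiency with linear temporal logic tasks,'' arXiv:2403.18632, journal version.
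\bibitem{dealfaro} L.~de~Alfaro, ``Formal verification of probabilistic systems,'' Ph.D. dissertation, Stanford University, 1997.
\bibitem{ding} X.~Ding, S.~L.~Smith, C.~Belta, and D.~Rus, ``Optimal control of Markov decision processes with linear temporal logic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{vonessen} C.~von~Essen, B.~Jobstmann, D.~Parker, and R.~Varshneya, ``Synthesizing efficient systems in probabilistic environments,'' \emph{Acta Inform.}, vol.~53, 2016.
\bibitem{etessami} K.~Etessami, M.~Kwiatkowska, M.~Y.~Vardi, and M.~Yannakakis, ``Multi-objective model checking of Markov decision processes,'' \emph{Log. Methods Comput. Sci.}, vol.~4, 2008.
\bibitem{huang} Z.~Huang, Z.~Tong, J.~Li, C.~Xiang, and B.~Zhong, ``Control synthesis against LTL specifications with long-run visit proportion objectives,'' arXiv:2609.24865, 2026.
\bibitem{eth} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
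\bibitem{kretinsky} J.~K\v{r}et\'insk\'y, ``LTL-constrained steady-state policy synthesis,'' in \emph{Proc. IJCAI}, 2021.
\bibitem{matsui} T.~Matsui, ``NP-hardness of linear multiplicative programming and related problems,'' \emph{J. Global Optim.}, vol.~9, 1996.
\bibitem{py} C.~H.~Papadimitriou and M.~Yannakakis, ``On the approximability of trade-offs and optimal access of web sources,'' in \emph{Proc. FOCS}, 2000.
\bibitem{puterman} M.~L.~Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{ross} K.~W.~Ross and R.~Varadarajan, ``Multichain Markov decision processes with a sample path constraint: A decomposition approach,'' \emph{Math. Oper. Res.}, vol.~16, pp.~195--207, 1991.
\bibitem{schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{stockmeyer} L.~J.~Stockmeyer and A.~R.~Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973.
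\bibitem{yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Netw.}, vol.~94, 2017.
\end{thebibliography}

\end{document}
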